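# Agnostic Learning of Polynomial Thresholds Under Gaussian Inputs: A Score-Preservation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial label noise is a basic obstacle in learning theory. Under Gaussian inputs, a halfspace can be learned in polynomial time to within a constant factor of the optimal error $\mathrm{opt}$. For polynomial threshold functions (PTFs) of degree two or more, the best known polynomial-time guarantee is $O(\mathrm{opt}^{1-c})$. We obtain error $(1+\delta)\,\mathrm{opt}+o(1)$ in time $d^{\mathrm{poly}(kt/\delta)}$, for every Boolean function of $k$ PTFs of degree $t$ in $d$ variables. A constant factor is already possible in time $d^{O(kt)}$. The starting point is a fact from causal discovery: hard selection leaves the score of a distribution unchanged away from the boundary of the selected set. Applied to the positive class of a classifier, it yields a spectral bound that scales with the mass of that class, and hence a multiplicative guarantee. The $o(1)$ term tends to zero as $d\to\infty$, uniformly over label distributions. It comes from a compactness argument, and we give no rate for it.

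## 1 Introduction

In agnostic learning the labels are arbitrary, and the learner competes with the error $\mathrm{opt}$ of the best classifier in a given class. Under Gaussian inputs, polynomial regression reaches $\mathrm{opt}+\varepsilon$ for PTFs in time $d^{\mathrm{poly}(1/\varepsilon)}$ [KKMS08, KOS08, Kan11a, PSW26]. Statistical query (SQ) algorithms cannot avoid this growth of the exponent [DKPZ21]. One therefore asks what can be achieved with a fixed exponent.

For halfspaces, a constant factor is achievable [ABL17, DKS18], and so is a factor $1+\delta$ in the homogeneous case [Dan15]. For degree-$t$ PTFs, the first guarantee was $\mathrm{opt}^{\Omega(1/t)}$ [DKS18]. Diakonikolas, Kane, Kontonis, Liu and Zarifis improved it to $O_{t,c}(\mathrm{opt}^{1-c})$ for every $c>0$ [DKKLZ24]. To our knowledge, a constant factor has remained open even for one quadratic threshold.

Our approach comes from Qiu, Montagna, Huang and Locatello [QMHL26]. They observe that deterministic truncation preserves the score $\nabla\log p$ except at the boundary, and they use this to recover causal graphs. The positive class of a classifier is also a deterministic truncation of the input distribution. We show that its preserved score prevents it from resembling any label class whose low moments are Gaussian, however small that class is. We then find features, conditionally on which the observed label classes do have Gaussian low moments.

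**Contribution.** We derive a spectral inequality from score preservation (Section 3). We use it to prove approximation ratio $2^{O(kt)}$ with exponent $O(kt)$, and ratio $1+\delta$ with exponent $\mathrm{poly}(kt/\delta)$ (Section 4). Neither exponent depends on $\mathrm{opt}$ or on the additive error. Section 5 bounds the cost, and Appendix B contains the full proofs.

| Method | Class | Error, up to $+\varepsilon$ | Exponent of $d$ free of $\varepsilon$ | Polynomial in $1/\varepsilon$ |
|---|---|---|---|---|
| Regression | functions of PTFs | $\mathrm{opt}$ | ✗ | ✗ |
| [DKS18] | one halfspace | $O(\mathrm{opt})$ | ✓ | ✓ |
| [DKKLZ24] | one PTF | $O_{t,c}(\mathrm{opt}^{1-c})$ | ✓ | ✓ |
| [DIKZ25] | intersections of halfspaces | $k\,\tilde O(\mathrm{opt})$ | ✓ | ✗ |
| [DKMRT26] | intersections of quadratic PTFs | noise-free labels only | ✓ | ✗ |
| This paper | functions of PTFs | $(1+\delta)\,\mathrm{opt}$ | ✓ | ✗ |

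*Table 1: Guarantees under standard Gaussian inputs.*

## 2 Preliminaries and Problem Setup

### Problem Setting: Arbitrary Labels on Gaussian Inputs

The learner receives independent copies of $(X,Y)$, where $X\sim\gamma=N(0,I_d)$, $d\ge2$, and $Y\in\{0,1\}$. The function $y(x)=\Pr[Y=1\mid X=x]$ is arbitrary. A classifier $h$ has error $\mathrm{err}(h)=\mathbb E|h-y|$.

The class $\mathcal C_{k,t}$ consists of all functions
$$f=F\big(\mathbf 1\{P_1\ge0\},\dots,\mathbf 1\{P_k\ge0\}\big),\qquad F:\{0,1\}^k\to\{0,1\},\quad \deg P_i\le t .$$
We may assume $\|P_i\|_2=1$, after replacing any zero polynomial by $1$. Throughout,
$$K=kt,\qquad P=P_1\cdots P_k,\qquad \mathrm{opt}=\inf_{f\in\mathcal C_{k,t}}\mathrm{err}(f).$$
Expectations and $L^q$ norms are Gaussian, $|\cdot|$ is the Hilbert–Schmidt norm, and $C$ denotes an absolute constant that may change from line to line.

**Weighted variables.** The analysis treats certain polynomials of degree $j$ as new Gaussian variables of weight $j$. We therefore allow each variable a positive integer weight $w_i$. The normalized Hermite monomial $H_\beta$ has weighted degree $|\beta|_w=\sum_iw_i\beta_i$. With $\nabla_w=(\sqrt{w_i}\,\partial_i)_i$, every polynomial or Lipschitz function $u$ satisfies
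$$\mathbb E|\nabla_wu|^2=\sum_\beta|\beta|_w\,\hat u(\beta)^2. \tag{1}$$
We write $u^{\le D}$ for the part of $u$ of weighted degree at most $D$, and $u^{>D}$ for the rest. When weights are present, the degree in the definition of $\mathcal C_{k,t}$ is the weighted degree.

We address the following question.

> *Can PTFs, and Boolean functions of them, be learned to error $O(\mathrm{opt})+\varepsilon$ in time polynomial in $d$, with an exponent independent of $\mathrm{opt}$ and $\varepsilon$? How close to $1$ can the factor be?*

## 3 What a Preserved Score Provides

### 3.1 Removing the Boundary Term

Let $p=\mathbb Ef>0$. The inputs selected by $f$ have density $f\gamma/p$. In the interior of the selected set, its score is $-x$, as it was before selection. This is the observation of [QMHL26], who also note that a singular boundary term obstructs Stein's identity.

Here the boundary lies in $\{P=0\}$, so a function that vanishes there removes the obstruction.

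**Proposition 1 (Spectral form of score preservation).** *Let $f\in\mathcal C_{k,t}$, and let $v$ be Lipschitz and zero on $\{P=0\}$. Then $u=fv$ is Lipschitz, $\nabla u=f\nabla v$ almost everywhere, and for every $D$,*
$$D\,\|u^{>D}\|_2^2\le\mathbb E\big[f\,|\nabla_wv|^2\big]. \tag{2}$$

*Proof.* If the segment $[x,x']$ avoids $\{P=0\}$, then $f$ is constant on it. Otherwise it contains a zero $z$ of $P$, and
$$|u(x)-u(x')|\le|v(x)-v(z)|+|v(z)-v(x')|.$$
So $u$ is Lipschitz. Off the null set $\{P=0\}$, $f$ is locally constant, which gives the gradient. Now apply (1). ∎

**Remark 1 (Why the bound is multiplicative).** Gaussian integration by parts for $u$ reads $\mathbb E[f(\partial_iv-x_iv)]=0$. This is Stein's identity for the selected data with the unselected score. The right side of (2) is likewise an integral over the selected set alone, so for a fixed Lipschitz constant it is $O(p)$.

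### 3.2 Revisiting Low-Degree Methods

Regression approximates $f$ to an additive error, so its degree must grow as $\mathrm{opt}$ shrinks. Proposition 1 approximates $fv$ to a relative error at fixed degree. What remains is the layer near the boundary where $v$ is small. We need to know that the labels do not concentrate there.

**Definition 1 (Flat labels).** A function $y:\mathbb R^m\to[0,1]$ with mean $b$ is *$D$-flat* if $\mathbb E[yQ]=b\,\mathbb E[Q]$ for every polynomial $Q$ of weighted degree at most $D$.

Equivalently, each label class of positive probability has the Gaussian moments up to degree $D$.

### 3.3 When Conditioning Helps and When It Fails

For flat labels, Section 4.2 shows that no member of $\mathcal C_{k,t}$ is much better than a constant. Labels that are not flat correlate with a low-degree polynomial, which we can find and condition on. However, conditioning on a nonlinear feature can destroy the Gaussian structure.

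**Example 1 (Failure case).** Given $x_1x_2=c$ with $c>0$ small, the variable $x_1$ has density proportional to $|x_1|^{-1}e^{-(x_1^2+c^2/x_1^2)/2}$. Its kurtosis is of order $\log(1/c)$, so the conditional laws obey no uniform moment comparison. Conditioning on both $x_1$ and $x_2$ repairs this.

## 4 A Learning Method Robust to Adversarial Labels

### 4.1 Intuition and Definitions

**Intuition.** The factors $x_1,x_2$ in Example 1 span the range of the Hessian of $x_1x_2$. By contrast, $\sum_i(x_i^2-1)/\sqrt{2d}$ has a Hessian with no large eigenvalue, and it behaves like a new Gaussian variable. So whenever we record a feature, we also record its significant factors.

**Definition 2 (Factor maps).** Let $\mathcal H_j$ be the span of the Hermite monomials of degree $j$ on $\mathbb R^d$, and let $\Pi_j$ be the orthogonal projection onto it. For $q\in\mathcal H_j$ and $0<i<j$, define
$$M_{q,i}:\mathcal H_{j-i}\to\mathcal H_i,\qquad M_{q,i}\,g=\Pi_i(qg).$$

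The algorithm (Appendix D) grows a list of polynomials of degree at most $D$. Each round appends the low-degree projections of $y\varphi$, for monomials $\varphi$ in the current entries. It also appends the leading singular vectors of the entries' factor maps. After $n$ rounds it outputs the best of finitely many thresholds of polynomials in the list.

**Definition 3 (Admissible pair).** A pair $(D,\alpha)$ with $D\ge t$ and $\alpha\ge1$ is *admissible* if
$$\min(b,1-b)\le\alpha\,\mathbb E|f-y|$$
in every dimension, for all weights, all $D$-flat $y$ with mean $b$, and all $f\in\mathcal C_{k,t}$.

### 4.2 Main Results: from a Constant Factor to $1+\delta$

**Proposition 2 (Constant factor for flat labels).** *The pair $(4K,\ 4\cdot10^6\cdot9^K)$ is admissible.*

*Proof sketch.* Suppose $f$ is very close to $y$ relative to $b$, and let $v$ be a clipped version of $P$. Flatness forces about half of the squared norm of $fv$ above degree $3K$. Score preservation keeps its average degree below about $K$. ∎

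To bring the factor near $1$, we need a function $v$ that is close to $1$ on almost all of the label class. Flatness transfers only polynomial statements to that class, so we need a polynomial.

**Proposition 3 (Nearly constant multiples).** *Let $P\ne0$ have ordinary degree at most $K$, in any number of variables, and let $0<a<1/2$. There is a polynomial $Q$ of degree at most $(2K/a)^C$ with $\|1-PQ\|_2\le a$.*

**Proposition 4 (Factor $1+\delta$ for flat labels).** *For $0<\delta\le1$, the pair $(\lceil(2K/\delta)^C\rceil,\ 1+\delta)$ is admissible.*

*Proof sketch.* Apply (2) to a clipped version of $PQ$. By flatness, the boundary layer holds only an $O(\delta)$ fraction of the minority label. ∎

**Proposition 5 (From flat labels to all labels).** *Let $(D,\alpha)$ be admissible. There are numbers $\varepsilon_n\to0$, depending only on $k,t,D,\alpha$, such that every accurate $n$-round run of the algorithm satisfies $\mathrm{err}(h)\le\alpha\,\mathrm{opt}+\varepsilon_n$.*

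A run is *accurate* if all its estimates meet the tolerances in Appendix D.

*Proof sketch.* In the limit of a sequence of counterexamples, all bounded-degree polynomials become polynomials in independent weighted Gaussians. The list determines a subset of these variables, and given that subset the labels are $D$-flat. ∎

Together with the cost bound of Section 5, these propositions prove the main result.

> **Theorem.** Fix $k,t\ge1$ and $0<\delta\le1$. Let $(D,\alpha)$ be either
> $$\big(4kt,\ 4\cdot10^6\cdot9^{kt}\big)\qquad\text{or}\qquad\big(\lceil(2kt/\delta)^C\rceil,\ 1+\delta\big).$$
>
> **(a)** For every $\varepsilon>0$ there is an algorithm that, for every $d$ and every label distribution, outputs $h$ with $\mathrm{err}(h)\le\alpha\,\mathrm{opt}+\varepsilon$ with probability at least $0.99$. It uses $O_{k,t,\delta,\varepsilon}(1)\cdot d^{O(D)}$ samples and arithmetic operations.
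>
> **(b)** A single algorithm, with cost $O_D(1)\cdot d^{O(D)}$, achieves $\mathrm{err}(h)\le\alpha\,\mathrm{opt}+o(1)$ with probability at least $0.99$. The last term tends to zero as $d\to\infty$, uniformly over label distributions.

**Remark 2 (The exponents).** The class contains $\binom d{kt}$ pairwise uncorrelated parities of coordinate signs. SQ algorithms therefore need exponent $\Omega(kt)$ for any finite ratio [BFJKMR94]. Since $\mathrm{opt}\le1/2$, ratio $1+\delta$ with $\varepsilon=\delta/2$ gives error $\mathrm{opt}+\delta$. By [DKPZ21], SQ algorithms then need an exponent polynomial in $1/\delta$, already for halfspaces.

## 5 Estimation

**Size of the list.** In an accurate run, the number of entries after round $s$ and their $L^2$ norms are bounded by computable functions of $s$ and $D$ alone. This follows by induction on $s$. Hölder's inequality and (A1) bound $\|\varphi\|_4$ for each monomial $\varphi$. By (A3), the map $M_{q,i}$ has at most $s^22^D\|q\|_2^2$ singular values of size at least $1/s$.

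**Samples and time.** There are at most $(d+1)^D$ Hermite monomials of degree at most $D$. Each coefficient of $\Pi_j(y\varphi)$ is the mean of $Y\varphi(X)H_\beta(X)$, whose variance is at most $3^D\|\varphi\|_4^2$. Empirical means and Markov's inequality therefore give the required accuracy.

The factor maps are explicit matrices of size $d^{O(D)}$. The number of final candidates is independent of $d$, so Hoeffding's inequality handles the last step.

Thus a run is accurate with probability $0.99$ at cost $B(n,D)\,d^{O(D)}$, for a computable $B$ that increases to infinity with $n$. For part (a) of the Theorem, fix $n$ with $\varepsilon_n\le\varepsilon$. For part (b), take the largest $n$ with $B(n,D)\le d$, or $n=1$ if there is none.

## 6 Conclusion

A deterministic classifier selects inputs without changing their score. As a result, no function of a few low-degree thresholds can substantially outperform a constant on labels with Gaussian low moments. Conditioning on a learned list of features extends this to arbitrary labels and gives an approximation scheme.

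**Limitations and Future Work.** The proof gives no explicit rate for $\varepsilon_n$. In part (a), the number of rounds is a constant that we prove exists but do not compute. A constant factor in time polynomial in both $d$ and $1/\varepsilon$ remains open. The algorithm of [DKKLZ24] has a weaker error guarantee, but it is polynomial in $1/\varepsilon$ and also tolerates corrupted inputs. We treat corrupted labels only, and we make no claim of practical efficiency.

## Appendix A: Definitions and Standard Facts

**(A1) Hypercontractivity** [Jan97]. If $\deg g\le j$ and $q\ge2$, then $\|g\|_q\le(q-1)^{j/2}\|g\|_2$.

**(A2) Anticoncentration** [CW01]. If $\deg g\le j$ and $\|g\|_2=1$, then $\Pr[|g|\le s]\le Cjs^{1/j}$.

**(A3) Coefficient tensors** [Jan97]. Each $q\in\mathcal H_j$ has a symmetric coefficient tensor. Up to a factor depending on $i$ and $j$, the map $M_{q,i}$ is its flattening into $i$ and $j-i$ indices. Moreover, $\|M_{q,i}\|_{\rm HS}^2=\binom ji\|q\|_2^2$.

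**(A4) Central limit theorem** [NP05, PT05]. Let $q_\nu^1,\dots,q_\nu^r$ lie in spaces $\mathcal H_j$ of fixed positive orders, with covariance matrix tending to the identity. If all their factor maps tend to zero in operator norm, the vector converges in law to $N(0,I_r)$.

The usual hypothesis is that the tensor contractions vanish. These are multiples of $MM^*$, and $\|MM^*\|_{\rm HS}\le\|M\|_{\rm op}\|M\|_{\rm HS}$.

**(A5) Ultraproducts** [Loe75]. A sequence of probability spaces and a nonprincipal ultrafilter $\mathcal U$ define a limit probability space. A sequence $u_\nu$ bounded in each $L^q$, $q<\infty$, has a pointwise ultralimit $u$, which is a random variable on that space. For continuous $\Psi$ of polynomial growth,
$$\mathbb E\Psi(u^1,\dots,u^r)=\lim_{\mathcal U}\mathbb E\Psi(u^1_\nu,\dots,u^r_\nu).$$

## Appendix B: Proofs

### B.1 Clipping a Polynomial

Let $R\ne0$ have weighted degree at most $J$, where $J\ge1$, and let $T>0$. Define
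$$W^2=\sum_{j\ge0}(2J)^{-j}|\nabla_w^jR|^2,\qquad v=R\cdot\min(1,T/W).$$
Then $W^2$ is a positive polynomial of weighted degree at most $2J$.

Iterating (1) gives $\mathbb E|\nabla_w^jR|^2\le J^j\|R\|_2^2$. Write $W^2=\sum_lg_l^2$ with $\deg g_l\le J$. By (A1), $\|W^2\|_2\le\sum_l\|g_l\|_4^2\le3^J\,\mathbb EW^2$. Hence
$$\mathbb EW^2\le2\|R\|_2^2,\qquad\mathbb EW^4\le4\cdot9^J\|R\|_2^4. \tag{3}$$

By definition, $|R|\le W$ and $|\nabla_wR|\le\sqrt{2J}\,W$. Also $W$ is the norm of the vector $((2J)^{-j/2}\nabla_w^jR)_j$, so $|\nabla_wW|\le\sqrt{2J}\,W$. The product rule now gives, almost everywhere,
$$|v|\le T,\qquad|v-R|\le W\mathbf 1\{W>T\},\qquad|\nabla_wv|^2\le8J\min(W,T)^2. \tag{4}$$
On $\{W\le T\}$ we have $v=R$, and $\nabla_wv=\nabla_wR$ almost everywhere. The function $v$ is Lipschitz and vanishes wherever $R$ does.

### B.2 Proof of Proposition 2

Replacing $(f,y)$ by $(1-f,1-y)$ if necessary, assume $b\le1/2$. The case $b=0$ is trivial. Put $\eta=\mathbb E|f-y|$ and $a=10^{-3}$.

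Apply B.1 with $R=P/\|P\|_2$, $J=K$ and $T^2=4\cdot9^K/a$. Since $W^4$ has weighted degree at most $4K$, flatness and (3) give
$$\mathbb E[yW^2\mathbf 1\{W>T\}]\le\frac{\mathbb E[yW^4]}{T^2}=\frac{b\,\mathbb EW^4}{T^2}\le ab. \tag{5}$$
Suppose that $T^2\eta\le ab$, and let $u=fv$. We derive a contradiction from three estimates.

*Norm.* By (4), (5) and $\mathbb E[yR^2]=b$,
$$\|u\|_2^2=\mathbb E[fv^2]\ge\mathbb E[yv^2]-T^2\eta\ge(1-2a)b .$$

*Gradient.* Flatness and (1) give $\mathbb E[y|\nabla_wR|^2]\le Kb$. By (4) and (5),
$$\mathbb E[f|\nabla_wv|^2]\le\mathbb E[y|\nabla_wv|^2]+8KT^2\eta\le(1+16a)Kb .$$

*Low-degree part.* Write
$$u=yR+y(v-R)+(f-y)v.$$
Flatness gives $(yR)^{\le3K}=bR$. Each of the other two terms has squared norm at most $ab$. This uses $y^2\le y$ and (5) for the first, and $(f-y)^2\le|f-y|$ for the second. Therefore
$$\|u^{\le3K}\|_2\le b+2\sqrt{ab}\le(2^{-1/2}+2\sqrt a)\sqrt b .$$

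Insert these estimates into (2) with $D=3K$, and divide by $Kb$:
$$3\big[1-2a-(2^{-1/2}+2\sqrt a)^2\big]\le1+16a .$$
The left side exceeds $1.2$, and the right side is $1.016$. So the supposition is false, and $b<T^2\eta/a=4\cdot10^6\cdot9^K\eta$. ∎

### B.3 Proof of Proposition 3

All weights equal $1$ in this proof. Normalize $\|P\|_2=1$. We build a smooth substitute for $1/P$ and truncate its Hermite expansion.

**Step 1: derivatives are rarely much larger than the value.** This is a weak form of Kane's strong anticoncentration [Kan11c]. We include a proof.

Let $g\ne0$ have degree at most $K$, and let $x,z$ be independent standard Gaussians. The function $\pi(\theta)=g(x\cos\theta+z\sin\theta)$ equals $e^{-iK\theta}$ times a polynomial in $e^{i\theta}$. Almost surely this polynomial is nonzero, with at most $2K$ roots $\zeta_l$. Thus
$$|\pi'/\pi|\le K+\sum_l|e^{i\theta}-\zeta_l|^{-1}.$$
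The average of $|e^{i\theta}-\zeta|^{-1/2}$ over $\theta$ is bounded uniformly in $\zeta\in\mathbb C$. So the average of $|\pi'/\pi|^{1/2}$ is at most $CK$. By rotation invariance of $(x,z)$,
$$\mathbb E\,|\nabla g(x)\cdot z/g(x)|^{1/2}\le CK.$$

For a nonzero vector-valued polynomial $G$, apply this to $g=\langle G,\omega\rangle$, where $\omega$ is an independent standard Gaussian vector. Condition on $x$. Then $\nabla g\cdot z$ is a quadratic in $(\omega,z)$ with $L^2$ norm $|\nabla G|$, and $g\sim N(0,|G|^2)$.

By (A1), Paley–Zygmund and a Gaussian tail bound, the inequalities $|\nabla g\cdot z|\ge|\nabla G|/2$ and $|g|\le C|G|$ hold together with probability at least an absolute constant. Hence
$$\mathbb E\,(|\nabla G|/|G|)^{1/2}\le CK.$$

Apply Markov's inequality to each $G=\nabla^jP$, $0\le j<K$, that is not identically zero. Apply (A2) to $P$. We obtain an event $E$ of probability at least $1-a^2/8$ on which
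$$|\nabla^jP|\le\Lambda^j|P|\quad(j\ge1),\qquad|P|\ge\kappa_0,$$
where $\Lambda=(CK^2/a^2)^2$ and $\kappa_0=(a^2/(CK))^K$.

**Step 2: a smooth reciprocal.** Put $\sigma=a/(8\Lambda)$ and $\kappa=a\kappa_0/8$. Define
$$\Phi=(\kappa,\ P,\ \sigma\nabla P,\ \sigma^2\nabla^2P,\dots),\qquad V=|\Phi|,\qquad\psi=P/V^2 .$$
We have $0\le1-P\psi\le1$ everywhere. On $E$,
$$1-P\psi\le\frac{V^2-P^2}{P^2}\le\frac{a^2}{64}+\sum_{j\ge1}(a/8)^{2j}\le\frac{a^2}{16}.$$
Therefore
$$\|1-P\psi\|_2\le a/2. \tag{6}$$

By construction, $|\nabla^i\Phi|\le\sigma^{-i}V$ for all $i\ge0$. Leibniz's rule gives $|\nabla^i(V^2)|\le(2/\sigma)^iV^2$. Differentiating $\psi V^2=P$ then gives
$$|\nabla^i\psi|\le\frac{\sigma^{-i}}V+\sum_{l<i}\binom il(2/\sigma)^{i-l}|\nabla^l\psi| .$$
Since $|\psi|\le1/V$ and $\frac14+e^{1/2}-1<1$, induction on $i$ yields
$$|\nabla^i\psi|\le i!\,(4/\sigma)^i/V\le i!\,(4/\sigma)^i/\kappa. \tag{7}$$

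**Step 3: truncation.** Let $\psi_j=\Pi_j\psi$ and $r=2K+4$. We have
$$\mathbb E|\nabla^r\psi|^2=\sum_jj(j-1)\cdots(j-r+1)\|\psi_j\|_2^2.$$
For $j\ge2r$ the product is at least $(j/2)^r$, so (7) gives
$$\|\psi_j\|_2\le\kappa^{-1}(6r/\sigma)^r\,j^{-K-2}.$$
By Hölder's inequality and (A1),
$$\|P\psi_j\|_2\le\|P\|_{2j+2}\,\|\psi_j\|_{2+2/j}\le e\,(3j)^{K/2}\|\psi_j\|_2 .$$
For $N\ge2r$ and $Q=\psi^{\le N}$, summing over $j>N$ gives
$$\|P(\psi-Q)\|_2\le e\,3^{K/2}\kappa^{-1}(6r/\sigma)^r\,N^{-K/2}.$$
The factor in front of $N^{-K/2}$ is $(2K/a)^{O(K)}$. So some $N\le(2K/a)^C$ makes the right side at most $a/2$. Combine this with (6). ∎

### B.4 Proof of Proposition 4

As before, assume $b\le1/2$. Put $p=\mathbb Ef$ and
$$\eta=\mathbb E|f-y|=p+b-2\,\mathbb E[yf].$$
If $p>2b$, then $\eta\ge p-b>b$ and we are done. So assume $p\le2b$, and let $a=\delta/88$.

Apply Proposition 3 in the variables that occur in $P$. Each has weight at most $t$. We obtain $R=PQ$ with $\|1-R\|_2\le a$ and weighted degree at most some $J=(2K/\delta)^{O(1)}$. Apply B.1 with $T=1/a$, and let $D\ge J/a^4$. In particular, $D\ge2J$.

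*The boundary layer.* Since $\|R\|_2\le2$, (3) gives $\mathbb EW^2\le8$. By (4), $|v-R|\le W^2/T$. Cauchy–Schwarz and flatness therefore give
$$\mathbb E[y|1-v|]\le\sqrt{b\,\mathbb E[y(1-R)^2]}+a\,\mathbb E[yW^2]\le9ab. \tag{8}$$
The same computation with $1$ in place of $y$ gives $\mathbb E|1-v|\le9a$.

*The interior.* Let $u=fv$, so that $\mathbb Eu\le p+9a$. Since $v$ vanishes on $\{P=0\}$, (2) and (4) give
$$\|u^{>D}\|_2^2\le\frac{8JT^2p}D\le16a^2b.$$
Flatness gives $\mathbb E[yu^{\le D}]=b\,\mathbb Eu$, and $\|y\|_2\le\sqrt b$. Hence
$$\mathbb E[yu]\le b(p+9a)+4ab. \tag{9}$$

Adding (8) and (9) gives $\mathbb E[yf]\le bp+22ab$. Consequently,
$$\eta\ge p(1-2b)+(1-44a)b\ge(1-\delta/2)b\ge\frac b{1+\delta}.\qquad∎$$

### B.5 Proof of Proposition 5

Suppose the claim fails. Then there are $\varepsilon>0$ and a sequence of accurate runs, with round counts $n_\nu\to\infty$, labels $y_\nu$ on $\mathbb R^{d_\nu}$ and functions $f_\nu\in\mathcal C_{k,t}$, such that
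$$\mathrm{err}(h_\nu)>\alpha\,\mathbb E|f_\nu-y_\nu|+\varepsilon. \tag{10}$$
Passing to a subsequence, assume that the Boolean function $F$ is fixed.

Form the limit space of (A5), with limits $y$, $f$ and $P_i$. By Section 5 and the padding in the algorithm, each list position has a fixed order and a uniformly bounded norm. So each position has a limit. Let $\mathcal L$ be the countable family of these limits.

**Step 1: the limit spaces.** Let $\mathbf H_j$ be the space of limits of $L^2$-bounded sequences in $\mathcal H_j$. It is isometric to a Hilbert space ultraproduct, so it is closed in $L^2$. Put $\mathbf P_j=\bigoplus_{i\le j}\mathbf H_i$. By (A5):

- the spaces $\mathbf H_j$ are mutually orthogonal;
- $\mathbf P_i\mathbf P_j\subseteq\mathbf P_{i+j}$;
- (A1) and (A2) hold on $\mathbf P_j$;
- the limit of $\Pi_ju_\nu$ is the orthogonal projection of $u$ onto $\mathbf H_j$, again written $\Pi_ju$.

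For $j\ge1$, let $\mathbf G_j$ consist of those $q\in\mathbf H_j$ with
$$\mathbb E[qgg']=0\qquad\text{for all }0<i<j,\ g\in\mathbf H_i,\ g'\in\mathbf H_{j-i}.$$
For such $q$, take $g,g'$ to be limits of top singular vectors of $M_{q_\nu,i}$. This shows that $\lim_{\mathcal U}\|M_{q_\nu,i}\|_{\rm op}=0$.

Given finitely many orthonormal elements of $\bigcup_j\mathbf G_j$, choose a subsequence along which these norms, the covariances and the joint laws converge to their ultralimits. By (A4), the elements are independent standard Gaussians.

**Step 2: a weighted Hermite basis.** Choose any orthonormal bases of $\mathbf G_1,\dots,\mathbf G_D$. Call their elements *variables*, and give those in $\mathbf G_j$ weight $j$. We claim that for $j\le D$, the Hermite monomials of weighted degree exactly $j$ form an orthonormal basis of $\mathbf H_j$.

Let $\mathbf Q_j\subseteq\mathbf P_j$ be the closed span of the monomials of weighted degree at most $j$. It suffices to prove $\mathbf Q_j=\mathbf P_j$ for all $j\le D$. This is clear for $j=0$.

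Assume it below $j$, and let $q\in\mathbf P_j$ be orthogonal to $\mathbf Q_j$. Then $q\perp\mathbf P_{j-1}$, so $q\in\mathbf H_j$. For $0<i<j$, each product of $g\in\mathbf H_i$ and $g'\in\mathbf H_{j-i}$ lies in $\mathbf Q_j$. Indeed, both factors are $L^2$ limits of polynomials in the variables of the appropriate weighted degrees, and (A1) upgrades this to convergence in $L^4$.

Thus $q\in\mathbf G_j$. But $\mathbf G_j\subseteq\mathbf Q_j$, so $q=0$.

**Step 3: the list determines a set of variables.** Let $\mathcal A$ be the closure of the polynomials in $\mathcal L$ under convergence in every $L^q$, $q<\infty$. It is an algebra. By (A1), $\mathcal A\cap\mathbf G_j$ is closed in $L^2$.

Choose the basis of each $\mathbf G_j$ as the union of a basis of $\mathcal A\cap\mathbf G_j$ and a basis of its orthogonal complement. Call these variables *known* and *free*, respectively. Let $\mathcal G$ be the $\sigma$-algebra generated by the known variables.

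We show by induction on $j$ that every entry $q\in\mathcal L$ of order $j$ is $\mathcal G$-measurable.

Let $0<i<j$ and $g\in\mathbf H_{j-i}$. For every large $s$, step 2 of round $s$ puts $\Pi_i(qg)$ within $\|g\|_2/s$ of the span of finitely many entries of order $i$. This passes to the limit because the number of these entries and their coefficients are bounded. By induction, $\Pi_i(qg)$ is $\mathcal G$-measurable.

Expand $q$ in the basis of Step 2. Suppose $H_\beta$ has weighted degree $j$ and contains a free variable $\xi_l$ of weight $i<j$. Take $g=H_{\beta-e_l}\in\mathbf H_{j-i}$. The Hermite recurrence and $q\in\mathbf H_j$ give
$$\sqrt{\beta_l}\;\hat q(\beta)=\mathbb E[qg\,\xi_l]=\mathbb E[\Pi_i(qg)\,\xi_l]=0,$$
because $\xi_l$ is independent of $\mathcal G$.

Hence $q=q_0+q_1$, where $q_0$ involves only known variables and $q_1$ lies in the closed span of the free variables of weight $j$. By (A1), $q_0\in\mathcal A$. So $q_1=q-q_0$ lies in $\mathcal A\cap\mathbf G_j$. It is also orthogonal to that space, so $q_1=0$. This completes the induction.

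**Step 4: the labels are conditionally flat.** Let $\varphi$ be a polynomial in $\mathcal L$, and let $1\le j\le D$. Step 1 of the algorithm puts $\Pi_j(y\varphi)$ in the closed span of $\mathcal L$, so it is $\mathcal G$-measurable. For a Hermite monomial $H$ of weighted degree $j$ in the free variables, it follows that
$$\mathbb E[y\varphi H]=\mathbb E[\Pi_j(y\varphi)\,H]=0 .$$
This extends to all $\varphi\in\mathcal A$. Now $\mathcal A$ contains the polynomials in the known variables, which are dense in $L^2(\mathcal G)$. Therefore
$$\mathbb E[yH\mid\mathcal G]=0. \tag{11}$$

**Step 5: comparison with $f$.** By (A2), each $P_i$ is nonzero almost surely. So $f=F(\mathbf 1\{P_1\ge0\},\dots,\mathbf 1\{P_k\ge0\})$ almost surely.

Truncate each $P_i\in\mathbf P_t$ to finitely many Hermite monomials. The signs converge in probability, so we obtain a function $f'$ of finitely many variables with $\Pr[f\ne f']\le\varepsilon/(4\alpha)$. Let $\xi$ be the vector of free variables that occur in it, and put
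$$\tilde y=\mathbb E[y\mid\mathcal G,\xi],\qquad b=\mathbb E[y\mid\mathcal G].$$
Since $f'$ is Boolean and measurable with respect to $(\mathcal G,\xi)$, we have $\mathbb E|f'-\tilde y|=\mathbb E|f'-y|$.

Condition on $\mathcal G$. The vector $\xi$ is standard Gaussian, and $f'$ belongs to the weighted class $\mathcal C_{k,t}$ as a function of $\xi$. By the finitely many relevant instances of (11), $\tilde y$ is almost surely $D$-flat with mean $b$. Apply admissibility and take expectations:
$$\mathbb E\min(b,1-b)\le\alpha\,\mathbb E|f'-y|\le\alpha\,\mathbb E|f-y|+\varepsilon/4. \tag{12}$$

**Step 6: return to the runs.** By the density used in Step 4, there is a polynomial $\Psi$ with rational coefficients, in finitely many entries of $\mathcal L$, such that
$$\big\|\Psi-(2\cdot\mathbf 1\{b>1/2\}-1)\big\|_2\le\varepsilon/4 .$$
Let $\Psi_\nu$ be the same polynomial in the entries of run $\nu$.

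The function $\ell(z)=\min(1,\max(0,1-z))$ is $1$-Lipschitz and dominates $\mathbf 1\{z\le0\}$. It has $\ell(1)=0$ and $\ell(-1)=1$. By (A5),
$$\lim_{\mathcal U}\mathrm{err}(\mathbf 1\{\Psi_\nu>0\})\le\mathbb E\big[y\,\ell(\Psi)+(1-y)\,\ell(-\Psi)\big]\le\mathbb E\min(b,1-b)+\varepsilon/4 .$$
After clearing denominators, $\mathbf 1\{\Psi_\nu>0\}$ is among the final candidates for all large $\nu$. The output is within $1/n_\nu$ of the best candidate. With (12), this gives
$$\lim_{\mathcal U}\mathrm{err}(h_\nu)\le\alpha\lim_{\mathcal U}\mathbb E|f_\nu-y_\nu|+\varepsilon/2,$$
which contradicts (10). ∎

## Appendix C: Related Works

**Scores and truncation.** We take score preservation and its boundary term from [QMHL26]. Test functions that vanish on the boundary were used for moment problems in [LP14] and for known truncation in [FGS25]. Vári-Kakas and Wiedmer [VW26] use an unknown boundary polynomial to estimate the parameters of a truncated Gaussian. These works recover parameters or supports, while Propositions 2 and 4 compare a selected set with an arbitrary label class.

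**Learning through conditional moments.** The closest algorithm is that of [DIKZ25], which repeatedly conditions on learned linear features and searches for nonzero moments. Ours follows that scheme with polynomial features. For noise-free intersections of quadratic thresholds, [DKMRT26] combine boundary integration by parts with a Gaussian comparison, and obtain quasipolynomial dependence on $1/\varepsilon$. Decomposing a polynomial before conditioning on it is central to [DKKLZ24].

**Structure of Gaussian polynomials.** Steps 1 and 2 of B.5 are a limiting form of the decomposition of De and Servedio [DS14], and are close to [HMP24]. The use of all derivative norms to construct $W$ and $V$ follows the mollifiers of [Kan11c, KM22]. Kane [Kan11b] proved that bounded independence fools a Gaussian PTF, with a bound that is not polynomial in its degree. Our argument needs control only of the boundary layer, which Proposition 3 provides at polynomial degree.

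## Appendix D: Algorithm

**Input:** degree $D$, number of rounds $n$, and labeled samples.

Start with an empty list $\mathcal L_0$. For $s=1,\dots,n$, form $\mathcal L_s$ by appending the following to $\mathcal L_{s-1}$.

1. **Label moments.** Take each monomial $\varphi$ of degree at most $s$ in the entries of $\mathcal L_{s-1}$, including $\varphi=1$, and each $1\le j\le D$. Append an estimate in $\mathcal H_j$ of $\Pi_j(y\varphi)$, with $L^2$ error at most $1/s$.
2. **Factors.** Take each entry $q\in\mathcal L_{s-1}$, say of order $j$, and each $0<i<j$. Append an orthonormal basis of the span of the left singular vectors of $M_{q,i}$ with singular value at least $1/s$. Pad this block with zeros to the length bound of Section 5.

**Output.** The candidates are the classifiers $\mathbf 1\{\Psi>0\}$, where $\Psi$ is a polynomial of degree at most $n$ in the entries of $\mathcal L_n$, with integer coefficients in $[-n,n]$. Using fresh samples, return a candidate whose error is within $1/n$ of the best.
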